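# How Large Should LinUCB's Confidence Sets Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a curved action set, LinUCB is known to learn with any fixed radius $\alpha>0$. We determine what the radius costs. On every $C^2$ convex body of positive curvature, the long-run expected regret under Gaussian noise of variance $\sigma^2$ is
$$(1+o(1))\,\frac{\alpha^2+\sigma^2d}{\alpha}\sqrt{\frac{dT}{2}},$$
where the error vanishes as $d\to\infty$, provided $\alpha/\sigma$ exceeds a fixed power of $\log d$. The constant does not depend on the body, the parameter or the regularisation. The best of all radii is $(1+o(1))\sigma\sqrt d$, the threshold at which the sets stop covering the parameter in a typical round. With this radius, unmodified LinUCB on an ellipsoid has the optimal leading constant among policies that do not know the horizon. The proof identifies almost the whole spectrum of the design matrix, even when the estimation error is much larger than the confidence set.

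## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an action $x_t$ from a known set $\mathcal X\subset\mathbb R^d$ and observes $y_t=\langle\theta^\star,x_t\rangle+\eta_t$. The parameter $\theta^\star$ is unknown and the noise has scale $\sigma$. With $x^\star$ an optimal action, performance is measured by the regret
$$\mathcal R_T:=\sum_{t=1}^T r_t,\qquad r_t:=\langle\theta^\star,x^\star-x_t\rangle .$$

Let $V_t:=\lambda_0I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t:=V_t^{-1}\sum_{s<t}x_sy_s$, where $\lambda_0>0$. For a fixed radius $\alpha>0$, the algorithm $\alpha$-LinUCB chooses
$$(x_t,\theta_t)\in\arg\max_{(x,\theta)\in\mathcal X\times\mathcal C_t(\alpha)}\langle\theta,x\rangle,\qquad \mathcal C_t(\alpha):=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\alpha\},$$
breaking ties by any measurable rule. Classical theory takes $\alpha=\beta\asymp\sigma\sqrt{d\log T}$, so that every $\mathcal C_t(\alpha)$ contains $\theta^\star$ with high probability (Abbasi-Yadkori et al., 2011).

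Ben Yahmed, Abeille, Janz and Calauzènes (2026) showed that curvature makes this precaution unnecessary. For an action set with condition number $M/m$ and any $\alpha>0$, they bound the regret by $O\big(\frac Mm\frac{\alpha^2+\beta^2}{\alpha}\sqrt{dT}\big)$, up to iterated logarithms. This bound still favours $\alpha=\beta$. In their experiment, however, the best radius is $\beta/4$, whose sets miss $\theta^\star$ in most rounds. Once every radius is admissible, a new question arises: *what does a given radius cost, and which one is best?*

We answer it in high dimension.

- *The regret constant.* Up to a vanishing relative error, the long-run regret is $\kappa(\alpha)\sqrt T$ (Theorem 1), where
$$\kappa(\alpha):=\frac{\alpha^2+\sigma^2d}{\alpha}\sqrt{\frac d2}=\frac{\sigma d}{\sqrt2}\Big(a+\frac1a\Big),\qquad a:=\frac{\alpha}{\sigma\sqrt d}.$$
Neither $M/m$ nor $\log T$ appears. Shrinking the radius $\sigma\sqrt d$ by some factor costs as much as enlarging it by that factor.

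- *The spectrum of the design.* In coordinates adapted to the curvature, all but a vanishing fraction of the eigenvalues of $V_t$ are close to $\alpha\sqrt{2t/d}$, including the smallest (Theorem 2).

- *The best radius.* The constant $\sqrt2\,\sigma d$ is attained if and only if $\alpha=(1+o(1))\sigma\sqrt d$. On ellipsoids, this choice makes LinUCB asymptotically optimal among horizon-free policies (Corollary 5).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_V^2:=u^\top Vu$, and $D_f(u,v):=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. The letter $C$ denotes absolute constants. Throughout, $d\ge4$.

## 2 Related work

The closest works are Ben Yahmed et al. (2026) and Fan, Tan and Wei (2025). From the former we take the use of adapted coordinates and the route from an exploration inequality to spectral growth to regret. The latter study the unit ball, with the estimate projected onto the sphere, and show that the non-leading eigenvalues are asymptotic to $\alpha\sqrt{2T/(d+1)}$. They require $\alpha\gg d^2(\sigma\sqrt{d+\log\log T}+1)$, so that the estimation error is negligible beside the radius. Theorem 2 covers general bodies and radii down to $\sigma\operatorname{polylog}d$.

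**Curvature and exploration.** Banerjee et al. (2023) deduce eigenvalue growth from low regret. Abeille, Janz and Pike-Burke (2025) use curvature to analyse Thompson sampling without inflation. On the sphere, Güçlü, Bose and Birge (2026) split regret into estimation and exploration costs, and obtain $O(\sqrt T\log T)$ bounds by tracking $\operatorname{Tr}V_t^{-1}$. Our potential $\operatorname{Tr}V_t^{-p}$ extends theirs.

**Optimal rates and constants.** The order $d\sqrt T$ goes back to Dani et al. (2008) and Rusmevichientong and Tsitsiklis (2010). Other algorithms attain it without logarithms, on ellipsoids (Zhang et al., 2025) and on all compact sets (Wang, 2026; Gopalan, 2026). These guarantees hold up to constant factors. Singhvi et al. (2026) compute exact Bayes regret for Gaussian bandits in a different, proportional regime. Our lower bounds adapt the van Trees inequality (Gill and Levit, 1995), which Keskin and Zeevi (2014), among others, used for $\sqrt T$ regret bounds.

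## 3 Assumptions

**Noise.** Let $\mathcal F_{t-1}$ contain the first $t-1$ rounds and the action $x_t$.

**Assumption 1.** For all $t$ and $u\in\mathbb R$, $\ \mathbb E[e^{u\eta_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2u^2/2}$.

By *Gaussian noise* we mean that $\eta_t$ is $\mathcal N(0,\sigma^2)$ given $\mathcal F_{t-1}$.

**Geometry.** Let $J(\theta):=\max_{x\in\mathcal X}\langle\theta,x\rangle$ and $F:=J^2/2$.

**Assumption 2.** The set $\mathcal X$ is a convex body with the origin in its interior. On $\mathbb R^d\setminus\{0\}$, the function $F$ is $C^2$ with positive definite Hessian.

This holds whenever the boundary is $C^2$ with positive curvature (Ben Yahmed et al., 2026, Appendix B). By homogeneity, $F$ is $m$-strongly convex for some $m>0$. We need no quantitative bound on the curvature. The local geometry is described by
$$G(\theta):=\nabla^2F(\theta)/J(\theta),$$
which equals $I/\|\theta\|$ on the unit ball.

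## 4 Main results

A *test set* is a compact set $K\subset\mathbb R^d\setminus\{0\}$ with nonempty interior. It may be an arbitrarily small ball. Define
$$\mathsf R_T(K):=\sup_{\theta^\star\in K}\frac{\mathbb E\mathcal R_T}{\sqrt T},\qquad \Delta:=\frac{C_0(\log d)^{C_0}}{\min\{\alpha/\sigma,\,d\}^{1/32}},$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Regret constant).** *Let Assumptions 1 and 2 hold, and suppose $\Delta\le1/2$. For every $\lambda_0>0$ and every test set $K$, $\alpha$-LinUCB satisfies*
$$\limsup_{T\to\infty}\mathsf R_T(K)\le(1+\Delta)\,\kappa(\alpha).$$
*Under Gaussian noise it also satisfies*
$$\liminf_{T\to\infty}\mathsf R_T(K)\ge(1-\Delta)\,\kappa(\alpha),$$
*and $\limsup_T\mathbb E\mathcal R_T/\sqrt T\ge(1-\Delta)\kappa(\alpha)$ for Lebesgue-almost every $\theta^\star$.*

Both terms in the bound of Ben Yahmed et al. therefore reflect real costs, once $\beta^2$ is replaced by $\sigma^2d$. The shape of $\mathcal X$ affects only the time needed to reach this regime.

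**Theorem 2 (Spectrum of the design).** *Let Assumptions 1 and 2 hold, and suppose $\Delta\le1/2$ and $\theta^\star\ne0$. Let $\lambda_{t,1}\ge\dots\ge\lambda_{t,d}$ be the eigenvalues of $G(\theta^\star)^{-1/2}V_tG(\theta^\star)^{-1/2}$, and set*
$$\ell_t:=\alpha\sqrt{2t/d}.$$
*Then, for every index $\Delta d<i\le d$,*
$$\limsup_{t\to\infty}\ \mathbb E\,\big|\lambda_{t,i}/\ell_t-1\big|\le\Delta .$$

The level $\ell_t$ does not involve $\sigma$. When $\alpha\ll\sigma\sqrt d$, noise accounts for almost all the regret, yet it adds almost nothing to the bulk of the spectrum.

## 5 Proof sketch

Take $\sigma=1$ and coordinates in which $G(\theta^\star)=I$. Complete proofs are in Appendices A–C.

### 5.1 Spectral growth

Suppose most eigenvalues of $V_t$ equal $\lambda$. The displacement $\theta_t-\hat\theta_t$ then has squared length about $\alpha^2/\lambda$. Sharing this among $d$ directions gives $\dot\lambda=\alpha^2/(d\lambda)$, whose solution is $\ell_t$.

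The obstacle is the greedy action $g_t:=\nabla J(\hat\theta_t)$. Its squared error is about $d/\lambda$, which is not a small perturbation when $\alpha\le\sqrt d$. We use instead the fact that it moves slowly.

*Step 1.* Global optimality of $\theta_t$ gives $\|x_t\|_{V_t^{-1}}\ge(1-o(1))\,\alpha/\lambda_{t,d}$, with the sharp constant one.

*Step 2.* Between times $2t$ and $3t$, the path of $g$ is approximated by $o(d)$ points, to an accuracy finer than the size of $\mathcal C_t(\alpha)$. It therefore inflates only $o(d)$ eigenvalues. For the same reason, $\|g_t\|_{V_t^{-1}}\ll\|x_t\|_{V_t^{-1}}$ in most rounds.

*Step 3.* In those rounds the new information goes to the bottom of the spectrum, so $(\operatorname{Tr}V_t^{-p}/d)^{-2/p}$ grows by almost $2\alpha^2/d$. For $p\gg\log d$, this quantity is close to $\lambda_{t,d}^2$.

### 5.2 From the spectrum to the regret

The regret splits exactly as
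$$r_t=D_J(\theta^\star,\hat\theta_t)+D_J(\hat\theta_t,\theta_t)+\langle\hat\theta_t-\theta^\star,x_t-g_t\rangle.\tag{1}$$
The first term is the cost of estimation, about $d/(2\ell_t)$. The second is the cost of exploration, about $\alpha^2/(2\ell_t)$. The third is negligible by Step 2. Summing gives $\kappa(\alpha)\sqrt T$. To bound the first term from below, we apply a van Trees inequality on a subspace chosen after seeing the data.

## 6 The best radius

Two complements, proved in Appendix D, compare $\sigma\sqrt d$ with the radii not covered by Theorem 1 and with other algorithms.

**Proposition 3 (Small radii).** *Under Assumption 2 and Gaussian noise, for every $\alpha>0$ and every test set $K$, $\alpha$-LinUCB satisfies*
$$\limsup_{T\to\infty}\mathsf R_T(K)\ge\frac{\sigma^2d^{3/2}}{C(\log d)^C\max\{\alpha,\sigma\}}.$$

A radius of a few noise standard deviations thus loses a factor of nearly $\sqrt d$, even on the ball.

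**Proposition 4 (Benchmark on ellipsoids).** *Let $\mathcal X$ be a centred ellipsoid and let the noise be Gaussian. For every policy that does not depend on $T$ and every test set $K$,*
$$\limsup_{T\to\infty}\mathsf R_T(K)\ge\sqrt2\,\sigma\,(d-3\sqrt d).$$

**Corollary 5.** *Let $d\to\infty$ under Gaussian noise, along any sequence of bodies satisfying Assumption 2, test sets $K_d$ and radii $\alpha_d>0$. Let $c_d:=\limsup_T\mathsf R_T(K_d)$ for $\alpha_d$-LinUCB. Then $c_d\ge(\sqrt2-o(1))\sigma d$, and*
$$c_d=(\sqrt2+o(1))\,\sigma d\iff\alpha_d=(1+o(1))\,\sigma\sqrt d .$$
*On centred ellipsoids, no horizon-free policy has an asymptotically smaller constant.*

*Proof.* Use Theorem 1 when $\alpha_d\ge\sigma d^{1/4}$ and Proposition 3 otherwise. The last claim is Proposition 4. ∎

**Validity at the best radius.** Suppose the noise is Gaussian and $\theta^\star\sim\mathcal N(0,\sigma^2I/\lambda_0)$. Conjugacy gives $\mathbb P(\theta^\star\in\mathcal C_t(\alpha))=\mathbb P(\chi^2_d\le\alpha^2/\sigma^2)$ in every round. At $\alpha=\sigma\sqrt d$, this tends to $1/2$. Halving the radius makes the coverage exponentially small in $d$, but raises $\kappa$ by only 25%.

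## Conclusion

In high dimension, the long-run regret of LinUCB on a curved action set is governed by the single ratio $\alpha/(\sigma\sqrt d)$. It is smallest when exploration and estimation cost the same.

Unlike the bound of Ben Yahmed et al., our results are in expectation and asymptotic in $T$, and they require a continuous Hessian. The exponent $1/32$ is not optimised, so they give no numerical guarantee in small dimension. Two questions remain open: the exact constant when $\alpha=O(\sigma)$, and whether the lower bound holds at every individual parameter.

## A Preliminary results

### A.1 Adapted coordinates and conventions

Dividing $\theta^\star$, the rewards and $\alpha$ by $\sigma$ leaves the actions unchanged, so we assume $\sigma=1$.

Fix $\theta^\circ\ne0$ and substitute $\theta\mapsto G(\theta^\circ)^{1/2}\theta$ and $x\mapsto G(\theta^\circ)^{-1/2}x$. This preserves the rewards and the decision rule, and turns $V_1$ into a fixed positive definite matrix. We work in these coordinates, where $G(\theta^\circ)=I$.

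We have $G=\nabla^2J+\nabla J\nabla J^\top/J$. Homogeneity gives $\nabla^2J(\theta)\theta=0$ and $\langle\nabla J(\theta),\theta\rangle=J(\theta)$. Hence $\nabla J(\theta^\circ)=\theta^\circ$, and $\nabla^2J(\theta^\circ)=P$, the orthogonal projection onto $(\theta^\circ)^\perp$.

Given $\varepsilon\in(0,1/10]$, choose a closed ball $N'\not\ni0$ centred at $\theta^\circ$ such that
$$\|\nabla^2J(\theta)-P\|\le\varepsilon,\qquad\nabla^2F(\theta)\succeq(1-\varepsilon)J(\theta')I\qquad(\theta,\theta'\in N').\tag{2}$$
For such $\theta,\theta'$, put $v=\theta-\theta'$ and $h=\nabla J(\theta)-\nabla J(\theta')$. Taylor's formula gives
$$\|h-Pv\|\le\varepsilon\|v\|,\qquad\tfrac12\|h\|^2-2\varepsilon\|v\|^2\le D_J(\theta,\theta')\le\tfrac{1+\varepsilon}2\|v\|^2.\tag{3}$$
Let $N$ be the concentric ball of half the radius. We always take $\theta^\star\in N$.

Let $g_t:=\nabla J(\hat\theta_t)$, with $g_t:=0$ if $\hat\theta_t=0$. Define
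$$A_t:=V_t^{-1},\quad\omega_t:=\|A_t\|,\quad w_t:=\|x_t\|_{A_t},\quad\gamma_t:=\|g_t\|_{A_t}^2,\quad b_t:=\langle g_t,A_tx_t\rangle,$$
$$S_t:=\sum_{s<t}x_s\eta_s-V_1\theta^\star,\quad e_t:=\hat\theta_t-\theta^\star=A_tS_t,\quad Q_t:=\|S_t\|^2_{A_t},\quad z_t:=\langle x_t,e_t\rangle.$$
The width $\omega_t$ is nonincreasing, and $\|e_t\|^2\le\omega_tQ_t$. With $\rho_t:=1+w_t^2$ and $u_t:=A_tx_t/\sqrt{\rho_t}$, the Sherman–Morrison formula gives the classical recursions (cf. Lai and Wei, 1982)
$$A_t-A_{t+1}=u_tu_t^\top,\qquad e_{t+1}-e_t=\frac{\eta_t-z_t}{\sqrt{\rho_t}}\,u_t,\qquad Q_{t+1}-Q_t=\frac{w_t^2\eta_t^2+2z_t\eta_t-z_t^2}{\rho_t}.\tag{4}$$
We often use the following bound, whose two sides are asymptotically equal:
$$\sum_{s\le t}1/\ell_s\le2t/\ell_t=d\ell_t/\alpha^2.\tag{5}$$

We also use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\Sigma_t:=V_t-V_1$. For any deterministic $\Gamma\succ0$ and $u>0$, with probability at least $1-e^{-u}$,
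$$\|S_t-S_1\|^2_{(\Gamma+\Sigma_t)^{-1}}\le\log\frac{\det(\Gamma+\Sigma_t)}{\det\Gamma}+2u\quad\text{for all }t.\tag{6}$$

**Asymptotic notation.** Put $D:=d/\min\{1,\alpha\}$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean that $|X|\le C(\log D)^CY$ at all sufficiently large times, uniformly in $\theta^\star\in N$. Here $C$ is absolute, or depends only on the order $q$ of a moment. The time threshold, and the constants in $O(\cdot)$, may depend on all the fixed parameters.

### A.2 A sharp exploration inequality

Fix $\bar\omega>0$ such that $\bar\omega\|x\|^2\le\varepsilon$ on $\mathcal X$ and $\bar\omega\|V_1\theta\|^2\le1$ on $N$. Call round $t$ *local* if $\mathcal C_t(\alpha)\subset N'$ and $\omega_t\le\bar\omega$. In a local round, $\rho_t\le1+\varepsilon$.

**Lemma 6.** *In every round, $\gamma_t\le w_t^2$ and $w_t\ge m\alpha\omega_t/J(\theta_t)$. In a local round:*

- *(a)* $w_t\ge(1-\varepsilon)\alpha\omega_t$;
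- *(b)* $\|x_t-g_t\|\le(1+\varepsilon)\alpha\sqrt{\omega_t}$;
- *(c)* $\|A_tx_t\|^2/w_t^2\ge\omega_t\,(1-2\varepsilon-|b_t|/w_t^2)$;
- *(d)* $\gamma_t\le2|b_t|+5\varepsilon w_t^2$.

*Proof.* The action $x_t$ maximises $\langle\hat\theta_t,x\rangle+\alpha\|x\|_{A_t}$, while $g_t$ maximises the first term alone. Hence $\gamma_t\le w_t^2$.

The parameter $\theta_t$ maximises $J$ on $\mathcal C_t(\alpha)$, so $J(\theta_t)>0$ and $x_t=\nabla J(\theta_t)\neq0$. It also maximises $\langle\cdot,x_t\rangle$ there, so $\theta_t-\hat\theta_t=\alpha A_tx_t/w_t$.

We now use the chord argument from trust-region theory (Moré and Sorensen, 1983). Let $v$ be a unit vector with $\langle v,x_t\rangle\ne0$. The line $\theta_t+\mathbb Rv$ meets $\partial\mathcal C_t(\alpha)$ at a second point $\theta=\theta_t+sv$, with $s\neq0$ and
$$2\langle sv,V_t(\theta_t-\hat\theta_t)\rangle=-s^2\|v\|_{V_t}^2 .$$
Since $F(\theta)\le F(\theta_t)$ and $\nabla F(\theta_t)=J(\theta_t)x_t$,
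$$D_F(\theta,\theta_t)\le-J(\theta_t)\langle x_t,sv\rangle=\frac{J(\theta_t)w_t}{2\alpha}\,s^2\|v\|_{V_t}^2 .$$
The left side is at least $ms^2/2$. In a local round, (2) shows that it is at least $(1-\varepsilon)J(\theta_t)s^2/2$. Letting $v$ tend to a bottom eigenvector of $V_t$ proves both lower bounds on $w_t$.

By (3), $\|x_t-g_t\|\le(1+\varepsilon)\alpha\|A_tx_t\|/w_t$. This gives (b), and also
$$w_t^2-b_t=\langle x_t-g_t,A_tx_t\rangle\le(1+\varepsilon)\alpha\|A_tx_t\|^2/w_t .$$
Combining this with (a) gives (c). Finally, (a) and (b) give
$$w_t^2-2b_t+\gamma_t=\|x_t-g_t\|_{A_t}^2\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2w_t^2\le(1+5\varepsilon)w_t^2,$$
which is (d). ∎

### A.3 Localisation and crude bounds

**Lemma 7.** *For every $k$, round $t$ is local with probability $1-O(t^{-k})$, uniformly in $\theta^\star\in N$.*

*Proof.* Apply (6) with $\Gamma=V_1$ and $u=k\log t$. On the resulting event, $Q_s=O(\log t)$ for all $s\le t$, so $J(\theta_s)^2=O(\log t)$. Lemma 6 gives $\omega_t^2\le\omega_s^2=O(w_s^2\log t)$.

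The $w_s$ are bounded and $\det V_{s+1}=\rho_s\det V_s$, so $\sum_{s\le t}w_s^2=O(\log t)$. Hence $\omega_t=O(t^{-1/2}\log t)$. Every point of $\mathcal C_t(\alpha)$ then lies within $(\alpha+\sqrt{Q_t})\sqrt{\omega_t}=o(1)$ of $\theta^\star$. ∎

**Convention.** Each pathwise estimate below uses locality only for rounds within a fixed factor of $t$. The variables involved have moments that grow at most polynomially in $t$. By Lemma 7 and Cauchy–Schwarz, the event that one of these rounds is not local contributes $O(t^{-k})$ to any moment, for every $k$. We absorb this contribution and treat these rounds as local.

Define
$$U_t:=\operatorname{Tr}V_1+\sum_{s<t}\|x_s-x^\star\|^2,\qquad Y_t:=d+\ell_t\omega_t+U_t/\ell_t .$$

**Lemma 8.** *For every $\alpha>0$ and $q\ge1$,*
$$\|\omega_t\|_{L^q}\lesssim1/\ell_t,\qquad\|Q_t\|_{L^q}\lesssim d,\qquad\Big\|\sum_{t\le s<4t}w_s^2\Big\|_{L^q}\lesssim d,\qquad\|Y_t\|_{L^q}\lesssim D^2.$$
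*Moreover, $V_s\preceq2Y_sY_t^2\sqrt{s/t}\;V_t$ for all $s\le t$.*

*Proof.* *Step 1: comparison with a deterministic matrix.* Put $\Gamma_t:=\ell_tI+(t-1)x^\star x^{\star\top}$ and $H_t:=\log Y_t\ge1$. The inequality $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$ gives
$$V_t\preceq2(t-1)x^\star x^{\star\top}+2U_tI,\qquad(t-1)x^\star x^{\star\top}\preceq2V_t+2U_tI .$$
Since $I\preceq\omega_tV_t$ and $2+2U_t\omega_t+\ell_t\omega_t\le Y_t^2$, we obtain
$$Y_t^{-2}\,\Gamma_t\preceq V_t\preceq2Y_t\,\Gamma_t.\tag{7}$$
The last claim of the lemma follows because $\Gamma_s\preceq\sqrt{s/t}\,\Gamma_t$.

*Step 2: the widths.* For $2\le t'\le t\le4t'$, we have $\Gamma_t\preceq8\Gamma_{t'}$. By (7) and locality,
$$\sum_{t'\le s<t}w_s^2\le2\log\frac{\det V_t}{\det V_{t'}}\le Cd\,(H_t+H_{t'}).\tag{8}$$
Take $t'=\lfloor t/2\rfloor$. Lemma 6(a) and the monotonicity of $\omega$ give $(\ell_t\omega_t)^2\le C(H_t+H_{t'})$.

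*Step 3: the estimation error.* Apply (6) with $\Gamma=V_1+e^{-j}\Gamma_t$ and with $u+j$ in place of $u$, for each integer $j\ge1$. With probability at least $1-e^{-u}$, for all $j$,
$$\|S_t-S_1\|^2_{(V_t+e^{-j}\Gamma_t)^{-1}}\le d\log(1+2Y_te^j)+2j+2u .$$
For $j=\lceil2H_t\rceil$, (7) gives $e^{-j}\Gamma_t\preceq V_t$. Also $\|S_1\|_{A_t}\le1$ by locality. Thus $Q_t\le C(dH_t+Z_t)$, where $Z_t\ge0$ and $\mathbb P(Z_t>u)\le e^{-u}$.

*Step 4: closing the bounds.* Let $f_t:=\sup_{\theta^\star\in N}\mathbb EY_t<\infty$ and $h_t:=\log\max\{f_t,f_{\lfloor t/2\rfloor}\}$. Markov's inequality gives $\mathbb P(H_t>\log f_t+u)\le e^{-u}$, so $\|H_t\|_{L^q}\le C_q\log f_t$. By (3), $\|x_t-x^\star\|^2\le C(\alpha^2+Q_t)\omega_t$. For large $t$, Steps 2 and 3 therefore give
$$\|\ell_t\omega_t\|_{L^q}\le C_qh_t,\qquad\|Q_t\|_{L^q}\le C_qdh_t,\qquad\big\|\,\|x_t-x^\star\|^2\big\|_{L^q}\le C_q(\alpha^2+d)h_t^2/\ell_t.$$
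Sum the last bound using (5). For every large fixed $t_0$ and all $t\ge t_0$,
$$\|Y_t\|_{L^q}\le C_qD^2\max_{t_0\le s\le t}h_s^2+O(t_0/\ell_t).$$
With $q=1$, the running maximum $f_t^*:=\max_{s\le t}f_s$ satisfies $f_t^*\le CD^2\log^2f_t^*+O(1)$, so it is bounded. Now let $t\to\infty$ and then $t_0\to\infty$. The number $f:=\limsup f_t$ satisfies $f\le CD^2\log^2f$. Hence $h_t\le C\log D$ for large $t$. The last two displays and (8) give the four bounds. ∎

## B Spectral growth

In the proofs of Theorems 1 and 2, we set
$$\varepsilon:=1/\min\{\alpha,d\},\qquad\delta:=\varepsilon^{1/16},\qquad t_-:=\lceil d^{-14}t\rceil .$$
The hypothesis $\Delta\le1/2$ ensures that $\varepsilon\le1/10$, so $D=d$. Note that $\varepsilon d\ge1$ and $\varepsilon\alpha\ge1$.

Define the *window* $W_t:=\{2t,\dots,3t-1\}$. The rounds in $[t_-,t)$ are covered by $C\log d$ windows $W_\tau$, with $\tau\le t$ increasing geometrically.

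To study $W_t$, partition the integers into consecutive *blocks* of length $n:=\lceil t/(\varepsilon d)\rceil\le t$, with any deterministic offset. Let $\bar s$ be the first round of the block containing $s$. At most $3\varepsilon d$ blocks meet $W_t$, and all of them lie in $[t,4t)$.

### B.1 The greedy action moves slowly

**Lemma 9.** *Uniformly in the offset,*
$$\mathbb E\sum_{s\in W_t}z_s^2\lesssim d,\qquad\mathbb E\sum_{s\in W_t}\|g_s-g_{\bar s}\|^2\lesssim\varepsilon d\ell_t .$$

*Proof.* Let $X$ be $1$ or $\omega_t$; both are $\mathcal F_{t-1}$-measurable. Multiply the last identity in (4) by $X$ and sum over $t\le s<4t$. The noise is conditionally centred with variance at most one, so
$$\mathbb E\Big[X\sum_s z_s^2/\rho_s\Big]\le\mathbb E\Big[X\Big(Q_t+\sum_sw_s^2\Big)\Big]\lesssim d\,\|X\|_{L^2}.$$
The case $X=1$ proves the first claim.

By (4), $\sum_{s\ge t}u_su_s^\top\preceq A_t$. Hence $\|\sum_{s\ge t} c_su_s\|^2\le\omega_t\sum_{s\ge t} c_s^2$ for any scalars $c_s$. For a deterministic interval $[a,a')\subset[t,4t)$, treat the noise and the drift in (4) separately:
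$$\mathbb E\|e_{a'}-e_a\|^2\le2\,\mathbb E\sum_{a\le s<a'}\|u_s\|^2+2\,\mathbb E\Big[\omega_t\sum_{a\le s<a'}z_s^2/\rho_s\Big].$$
Since $\sum_{s\ge t}\|u_s\|^2\le d\omega_t$, these bounds sum to $\tilde O(d/\ell_t)$ over any family of disjoint intervals.

For each value of $s-\bar s$, the intervals $[\bar s,s)$ are disjoint. By (3), the second sum in the lemma is therefore $\tilde O(nd/\ell_t)$. Finally, (5) gives $nd/\ell_t\le2t/(\varepsilon\ell_t)=d\ell_t/(\varepsilon\alpha^2)\le\varepsilon d\ell_t$. ∎

**Lemma 10.** $\ \mathbb E\sum_{s\in W_t}(|b_s|+\gamma_s)\lesssim\sqrt\varepsilon\,d$.

*Proof.* By Lemma 8 and averaging, some offset satisfies $\sum_a\mathbb Ew_a^2\lesssim d/n$, where $a$ ranges over the block starts in $[t,4t)$. Use this offset, and write
$$b_s/\sqrt{\rho_s}=\langle g_{\bar s},u_s\rangle+\langle g_s-g_{\bar s},u_s\rangle.$$
On a block starting at $a$, we have $\sum_s\langle g_a,u_s\rangle^2\le\|g_a\|^2_{A_a}\le w_a^2$. Cauchy–Schwarz gives
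$$\mathbb E\sum_{s\in W_t}|\langle g_{\bar s},u_s\rangle|\lesssim\sqrt{td/n}\le\sqrt\varepsilon\,d .$$
By Cauchy–Schwarz and Lemma 9,
$$\mathbb E\sum_{s\in W_t}|\langle g_s-g_{\bar s},u_s\rangle|\lesssim\sqrt{\varepsilon d\ell_t\cdot d\,\mathbb E\omega_t}\lesssim\sqrt\varepsilon\,d .$$
This bounds the $b_s$. Lemmas 6(d) and 8 then bound the $\gamma_s$. ∎

### B.2 The smallest eigenvalue

**Lemma 11.** *We have $\|(\ell_t\omega_t-1)_+\|_{L^2}\lesssim\delta$. Consequently, for every random variable $X\ge0$,*
$$\mathbb E[\omega_tX]\le\big(\mathbb EX+\tilde O(\delta)\|X\|_{L^2}\big)/\ell_t.\tag{9}$$

*Proof.* Let $p:=\lceil\varepsilon^{-1/4}\rceil$ and $\psi_s:=(\operatorname{Tr}A_s^p/d)^{1/p}$, so that $\psi_s\le\omega_s\le d^{1/p}\psi_s$.

The map $A\mapsto\operatorname{Tr}A^p$ is convex on positive definite matrices, and $u_s=\sqrt{\rho_s}A_{s+1}x_s$. Therefore
$$\operatorname{Tr}A_s^p-\operatorname{Tr}A_{s+1}^p\ge p\rho_s\,x_s^\top A_{s+1}^{p+1}x_s .$$
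For $A\succ0$, Jensen's inequality in an eigenbasis gives $x^\top A^{p+1}x\ge(x^\top Ax)\,(x^\top A^2x/x^\top Ax)^p$. Since $A_{s+1}x_s=A_sx_s/\rho_s$, we obtain
$$\operatorname{Tr}A_s^p-\operatorname{Tr}A_{s+1}^p\ge pw_s^2\Big(\frac{\|A_sx_s\|^2}{\rho_sw_s^2}\Big)^p\ge p\alpha^2\omega_s^{p+2}\chi_s,\qquad\chi_s:=\Big(1-5p\varepsilon-\frac{p|b_s|}{w_s^2}\Big)_+ .$$
The last step uses Lemma 6(a), Lemma 6(c) and Bernoulli's inequality. By convexity of $u\mapsto u^{-2/p}$,
$$\psi_{s+1}^{-2}-\psi_s^{-2}\ge\frac2p\,\psi_s^{-p-2}(\psi_s^p-\psi_{s+1}^p)\ge\frac{2\alpha^2}{d}\chi_s .$$

Put $\xi:=\ell_t\omega_t$. Summing over $t_-\le s<t$ gives $\xi^{-2}\ge d^{-2/p}\,t^{-1}\sum_s\chi_s$. On the event $\{\xi\ge1\}$, Lemma 6(a) gives $w_s^2\ge d/(4t)$ for all these $s$. Hence
$$(1-\xi^{-2})_+\le\frac{2\log d}{p}+\frac{t_-}{t}+5p\varepsilon+\frac{4p}{d}\sum_{t_-\le s<t}|b_s| .$$
By Lemma 10, the right side has mean $\tilde O(\varepsilon^{1/4})$. The left side is at most one, so its $L^4$ norm is $\tilde O(\delta)$.

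The first claim now follows from $(\xi-1)_+\le\xi(1-\xi^{-2})_+$ and $\|\xi\|_{L^4}\lesssim1$. Cauchy–Schwarz gives (9). ∎

### B.3 The bulk of the spectrum

Let $E_t:=\sum_{t_-\le s<t}\mathbb E\|x_s-g_s\|^2$.

**Lemma 12.** *There are an integer $k\lesssim\varepsilon d$ and, for large $t$, orthogonal projections $\Pi_t$ of rank at least $d-k$ with the following properties. Each $\Pi_t$ is a function of the first $t-1$ rounds, chosen without reference to $\theta^\star$. Moreover, $\Pi_t\theta^\circ=0$ and*
$$\mathbb E\operatorname{Tr}(\Pi_tV_t)=(1+\tilde O(\delta))\,d\ell_t,\qquad E_t=(1+\tilde O(\delta))\,d\ell_t .$$

*Proof.* Lemma 6(b), (9) and (5) give $E_t\le(1+\tilde O(\delta))d\ell_t$.

Assign each $s\in[t_-,t)$ to one covering window, and use blocks with offset zero. Let $\Pi_t$ project onto the orthogonal complement of $\theta^\circ$, $g_{t_-}$ and all the $g_{\bar s}$. There are at most $k:=\lceil C\varepsilon d\log d\rceil$ such vectors, and $k\le d/2$ because $\Delta\le1/2$.

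The early rounds contribute little. By Lemma 8 and (5),
$$\mathbb E\operatorname{Tr}(\Pi_tV_{t_-})\le2\,\mathbb EU_{t_-}+2t_-\,\mathbb E\|g_{t_-}-x^\star\|^2\lesssim d^2\ell_{t_-}\lesssim\ell_t .$$
For the other rounds, $\|\Pi_tx_s\|\le\|x_s-g_s\|+\|g_s-g_{\bar s}\|$. Minkowski's inequality and Lemma 9 give
$$\mathbb E\operatorname{Tr}(\Pi_tV_t)\le E_t+\tilde O(\sqrt\varepsilon)\,d\ell_t .$$
Conversely, $1/\xi\ge1-(\xi-1)_+$ for $\xi>0$, so Lemma 11 gives
$$\mathbb E\operatorname{Tr}(\Pi_tV_t)\ge(d-k)\,\mathbb E[1/\omega_t]\ge(1-\tilde O(\delta))\,d\ell_t .$$
These inequalities together prove both estimates. ∎

**Proof of Theorem 2.** Take $\theta^\circ=\theta^\star$. Lemma 11 gives $\mathbb E(1-\lambda_{t,j}/\ell_t)_+\lesssim\delta$ for every $j$. Ky Fan's minimum principle gives $\sum_{j>k}\lambda_{t,j}\le\operatorname{Tr}(\Pi_tV_t)$. With Lemma 12, these imply
$$\sum_{j>k}\mathbb E(\lambda_{t,j}/\ell_t-1)_+\lesssim\delta d .$$
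The summands are nonincreasing in $j$. Each one with index at least $k+\sqrt\delta\,d$ is therefore $\tilde O(\sqrt\delta)$. Since $\sqrt\delta=\varepsilon^{1/32}$, the theorem follows for $C_0$ large enough. ∎

## C Regret of α-LinUCB

### C.1 Upper bound

**Lemma 13.** $\ \mathbb EQ_t\le(1+\tilde O(\delta))\,d$.

*Proof.* Write $S_t=S_{t_-}+B+B'_t$, where
$$B:=\sum_{t_-\le s<t}(x_s-g_s)\eta_s,\qquad B'_j:=\sum_{t_-\le s<j}g_s\eta_s .$$

By Lemma 8, $\|S_{t_-}\|_{A_t}^2\le2Y_{t_-}Y_t^2\sqrt{t_-/t}\,Q_{t_-}$. This has mean $\tilde O(d^6\cdot d^{-7}\cdot d)=\tilde O(1)$.

Next, $\mathbb E\|B\|^2\le E_t$. Burkholder's inequality in Hilbert space gives
$$\big\|\,\|B\|^2\big\|_{L^2}\le C\sum_s\big\|\,\|x_s-g_s\|^2\eta_s^2\big\|_{L^2}\lesssim d\ell_t .$$
By (9) and Lemma 12, $\mathbb E\|B\|^2_{A_t}\le\mathbb E[\omega_t\|B\|^2]\le(1+\tilde O(\delta))d$.

Finally, $A_{j+1}\preceq A_j$ implies $\mathbb E\|B'_{j+1}\|^2_{A_{j+1}}\le\mathbb E\|B'_j\|^2_{A_j}+\mathbb E\gamma_j$. Lemma 10 then gives $\mathbb E\|B'_t\|^2_{A_t}\lesssim\sqrt\varepsilon\,d$. Minkowski's inequality combines the three bounds. ∎

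**Proof of the upper bound in Theorem 1.** Identity (1) holds because $D_J(\theta,\theta')=\langle\theta,\nabla J(\theta)-\nabla J(\theta')\rangle$.

By (3), its first two terms sum to at most $\frac{1+\varepsilon}2(Q_t+\alpha^2)\omega_t$. By (9) and Lemmas 8 and 13, this has mean at most
$$(1+\tilde O(\delta))\,\frac{d+\alpha^2}{2\ell_t}.$$
By (5), the sum over rounds is at most $(1+\tilde O(\delta))\kappa(\alpha)\sqrt T+O(1)$.

The third term is at most $|z_t|+\sqrt{\gamma_tQ_t}$ in absolute value. Lemmas 8–10 and Cauchy–Schwarz give
$$\mathbb E\sum_{s\in W_t}|\langle e_s,x_s-g_s\rangle|\lesssim\sqrt{td}+\sqrt{\sqrt\varepsilon d\cdot td}\lesssim\varepsilon^{1/4}d\sqrt t.\tag{10}$$
Summing over geometrically growing windows gives $\tilde O(\varepsilon^{1/4})\kappa(\alpha)\sqrt T$, since $\kappa(\alpha)\ge d$.

All bounds are uniform on $N$, and finitely many such neighbourhoods cover $K$. ∎

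### C.2 Lower bound

Draw $\theta^\star$ from a density $\pi(\theta)\propto(\varrho^2-\|\theta-\theta'\|^2)_+^4$ supported on a ball inside $N$. Expectations now include this draw. Let $\mathcal D_t$ contain the first $t-1$ rounds and any private randomness of the policy. The next lemma holds for every policy and every $\varepsilon$ in (2).

**Lemma 14 (van Trees on a random subspace).** *Let the noise be Gaussian and let $k\le d$. Let $\hat x$ be a bounded vector and $\Pi$ an orthogonal projection, both $\mathcal D_t$-measurable. If $\Pi\theta^\circ=0$ and $\operatorname{rank}\Pi\ge d-k$, then*
$$\mathbb E\|\hat x-x^\star\|^2\,\big(\mathbb E\operatorname{Tr}(\Pi\Sigma_t)+C_\pi\big)\ge(1-\varepsilon)^2(d-k)^2,$$
*where $C_\pi:=d\int\|\nabla^2\log\pi\|\,\pi<\infty$.*

*Proof.* Given $\mathcal D_t$, the posterior density is
$$f(\theta)\propto\pi(\theta)\exp\Big(-\frac12\sum_{s<t}(y_s-\langle x_s,\theta\rangle)^2\Big).$$
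It is $C^2$ with compact support, and $\Pi$ and $\hat x$ are constant in $\theta$. Integration by parts, (2) and $\Pi P=\Pi$ give
$$\int\langle\hat x-\nabla J,\Pi\nabla\log f\rangle f=\int\operatorname{Tr}(\Pi\nabla^2J)f\ge(1-\varepsilon)(d-k).$$
Since $\int\operatorname{Tr}(\Pi\nabla^2f)=0$, we also have
$$\int\|\Pi\nabla\log f\|^2f=-\int\operatorname{Tr}(\Pi\nabla^2\log f)f\le\operatorname{Tr}(\Pi\Sigma_t)+d\int\|\nabla^2\log\pi\|f .$$
Take expectations and apply Cauchy–Schwarz under the joint law. ∎

**Proof of the lower bounds in Theorem 1.** Apply Lemma 14 with $\hat x=g_t$ and the projection from Lemma 12. This gives
$$\mathbb E\|g_t-x^\star\|^2\ge(1-\tilde O(\delta))\,d/\ell_t .$$
Lemma 12 and (5) also give
$$\sum_{t\le T}\mathbb E\|x_t-g_t\|^2\ge(1-\tilde O(\delta))\,2\alpha^2T/\ell_T .$$
By (1) and (3),
$$r_t\ge\tfrac12\|g_t-x^\star\|^2+\tfrac12\|x_t-g_t\|^2-2\varepsilon(Q_t+\alpha^2)\omega_t-|\langle e_t,x_t-g_t\rangle| .$$
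By Lemma 8 and (10), the last two terms contribute $\tilde O(\varepsilon^{1/4})\kappa(\alpha)\sqrt T$ in total. Since $(d+\alpha^2)T/\ell_T=\kappa(\alpha)\sqrt T$, we conclude that
$$\liminf_{T\to\infty}\int\frac{\mathbb E_\theta\mathcal R_T}{\sqrt T}\,\pi(\theta)\,d\theta\ge(1-\Delta)\kappa(\alpha).$$
Choosing $\theta^\circ$ and the support of $\pi$ in the interior of $K$ proves the bound on $\mathsf R_T(K)$.

The integrands are uniformly bounded on $N$, by the upper bound. By the reverse Fatou lemma, the function $\theta\mapsto\limsup_T\mathbb E_\theta\mathcal R_T/\sqrt T$ has $\pi$-average at least $(1-\Delta)\kappa(\alpha)$ for every such $\pi$. Shrinking the support to a Lebesgue point proves the claim almost everywhere in $N$. Countably many such neighbourhoods cover $\mathbb R^d\setminus\{0\}$. ∎

## D Proofs for Section 6

Here $\varepsilon\in(0,1/10]$ is again a free parameter. Take $N\subset K$ and $\pi$ as above. Let
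$$\mu_t:=\mathbb E[x^\star\mid\mathcal D_t],\qquad v_t:=\mathbb E\|x^\star-\mu_t\|^2,$$
so that $v_t$ is nonincreasing.

For an integer $1\le n<d$, set $t_0:=1$ and $t_j:=\lceil t(j/n)^4\rceil$ for $1\le j\le n$. Write $s^+:=t_j$ when $t_{j-1}\le s<t_j$. Apply Lemma 14 with $\hat x=\mu_t$ and the projection orthogonal to $\theta^\circ,\mu_{t_1},\dots,\mu_{t_n}$. This gives
$$v_t\Big(\sum_{s<t}\mathbb E\|x_s-\mu_{s^+}\|^2+C_\pi\Big)\ge(1-\varepsilon)^2(d-n-1)^2.\tag{11}$$
By orthogonality of conditional expectations,
$$\mathbb E\|x_s-\mu_{s^+}\|^2=\mathbb E\|x_s-x^\star\|^2-v_{s^+}=\mathbb E\|x_s-\mu_s\|^2+v_s-v_{s^+}.\tag{12}$$

**Proof of Proposition 3.** Take $\varepsilon$ small enough that $\varepsilon^2d\le\alpha^2$.

*Step 1: the algorithm stays near the posterior mean.* The identity $\int\nabla f=0$ reads
$$\mathbb E[e_t\mid\mathcal D_t]=-A_t\,\mathbb E[\nabla\log\pi(\theta^\star)+V_1\theta^\star\mid\mathcal D_t].$$
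This vector has second moment $O(1/t)$, by Lemma 8 and because $\nabla\log\pi\in L^4(\pi)$. Since $g_t-\mu_t=\mathbb E[g_t-x^\star\mid\mathcal D_t]$, (3) gives
$$\mathbb E\|g_t-\mu_t\|^2\le2\varepsilon^2\,\mathbb E\|e_t\|^2+O(1/t)\lesssim\alpha^2/\ell_t .$$
With Lemmas 6(b) and 8, this yields $\sum_{s<t}\mathbb E\|x_s-\mu_s\|^2\lesssim\alpha\sqrt{dt}$. The function $\alpha\log^C(1/\alpha)$ is bounded on $(0,1]$. For large $t$, the sum is therefore at most $L\sqrt{dt}$, where $L:=C(\log d)^C\max\{\alpha,1\}\ge1$.

*Step 2: the posterior mean moves slowly.* Let $\bar v:=\limsup\sqrt t\,v_t$, which is finite by Lemma 8. For $t_{j-1}\le s<t_j$, we have $s^{1/4}-t_{j-1}^{1/4}\le t^{1/4}/n$, so $s-t_{j-1}\le4s^{3/4}t^{1/4}/n$. Expand each $v_s-v_{s^+}$ into increments and sum by parts:
$$\sum_{s<t}(v_s-v_{s^+})\le v_1+\frac{4t^{1/4}}n\sum_{s<t}s^{3/4}(v_s-v_{s+1})\le v_1+\frac{4t^{1/4}}n\sum_{s<t}\frac{v_s}{s^{1/4}}\le\Big(\frac{16\bar v}n+o(1)\Big)\sqrt t .$$

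*Step 3: conclusion.* Take $n=\lfloor d/4\rfloor\ge d/8$. Then (11) and (12) give $\bar v\,(L\sqrt d+128\bar v/d)\ge d^2/5$, and hence $\bar v\ge d^{3/2}/(36L)$.

By (3), $r_t\ge\frac12\|x_t-x^\star\|^2-4\varepsilon(Q_t+\alpha^2)\omega_t$. Summing and using Lemma 8,
$$\mathbb E\mathcal R_T\ge\tfrac12Tv_T-\tilde O(\varepsilon)\kappa(\alpha)\sqrt T .$$
The constants in $\tilde O$ and $L$ do not depend on $\varepsilon$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $\limsup_T\mathsf R_T(K)\ge d^{3/2}/(72L)$. ∎

**Proof of Proposition 4.** We may assume $d\ge10$. In the adapted coordinates, $\mathcal X$ is the ball of radius $\|\theta^\circ\|$. After shrinking $N$, every action therefore satisfies
$$r_t=\frac{\|\theta^\star\|}{\|\theta^\circ\|}\langle x^\star,x^\star-x_t\rangle\ge\frac{1-\varepsilon}2\|x_t-x^\star\|^2 .$$
Let $u:=\limsup t^{-1/2}\sum_{s<t}\mathbb E\|x_s-x^\star\|^2$, which we may assume finite. Let $v:=\liminf\sqrt t\,v_t\le u$. Then
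$$\liminf_{t\to\infty}\frac1{\sqrt t}\sum_{s<t}v_{s^+}\ge v\sum_{j=1}^n\frac{j^4-(j-1)^4}{n^2j^2}\ge\frac v{n^2}\sum_{j=1}^n(4j-6)=2v\Big(1-\frac2n\Big).$$
Along a sequence with $\sqrt t\,v_t\to v$, (11) and (12) give
$$v\big(u-2v(1-2/n)\big)\ge(1-\varepsilon)^2(d-n-1)^2 .$$
Take $n=\lceil\sqrt d\rceil$. The left side is at most $u^2/(8(1-2/n))$, so
$$u\ge2\sqrt2\,(1-\varepsilon)(d-n-1)\sqrt{1-2/n}\ge2\sqrt2\,(1-\varepsilon)(d-3\sqrt d).$$
Since $\limsup_T\mathsf R_T(K)\ge(1-\varepsilon)u/2$, letting $\varepsilon\to0$ completes the proof. ∎
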